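\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Making the Slipper Fit --- The Welfare Cost of Robustly Truthful GSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The generalized second price auction (GSP) is truthful for value maximizers. Wilkens, Cavallo and Niazadeh showed that when click rates happen to be far enough apart, it is also truthful for every super-quasilinear bidder with a return-on-investment (ROI) constraint, profit maximizers included. We ask what it costs to make this true on every page.

Suppose that the platform knows a lower bound $\gamma>0$ on the ROI constraints, may throttle ads, and asks each bidder only for her willingness to pay, in which we also measure welfare. Among randomized auctions that are truthful for all these bidders under every outcome of the coins, the optimal worst-case fraction of welfare is exactly $1/((1+\gamma)\ln(1+1/\gamma))$. GSP with randomly rounded click rates attains it in every single-parameter environment, and nothing does better even for slots. For deterministic auctions the optimal fraction as $\gamma\to0$ is $(1+o(1))\sqrt\gamma$ for slots and $\Theta(\sqrt\gamma)$ in general. The gap between the two kinds of auction vanishes when all bidders are small.
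\end{abstract}

\section{Introduction}

For a decade, the theory of sponsored search treated GSP as an auction that advertisers must strategize against~\cite{eos,varian}. Wilkens, Cavallo and Niazadeh~\cite{wcn} argued that the fault lay with the model of advertisers. A \emph{value maximizer} buys as many clicks as her ROI constraint allows, and for her GSP is truthful~\cite{ampp}. They then added a safeguard for readers who doubt that model. If every bidder requires an ROI of $\gamma$, and each click rate on offer is at most $\gamma/(1+\gamma)$ times the next larger one, then GSP is truthful for all \emph{super-quasilinear} preferences, a class that runs from profit maximization to value maximization. On such a page the platform does not need to know who is right about advertisers.

The safeguard depends on luck. In their Yahoo data, a bid-dependent version of the condition held in about 80\% of auctions at $\gamma=1$. Two slots of similar quality, or two similar formats of one ad, can be enough to break it.

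A platform, however, has some control over its click rates. It can show an ad less often, or rotate several ads through several slots. It can therefore try to \emph{make} GSP truthful for all these bidders. We ask how much welfare this must cost.

\subsection{The Cost of Robustness}

\begin{definition}[Informal]
An auction is \emph{$\gamma$-robust} if it takes one bid from each bidder and, ties aside, bidding one's willingness to pay is a dominant strategy for every super-quasilinear bidder whose ROI constraint is at least $\gamma$.
\end{definition}

We work in single-parameter environments in which ads can be throttled, and we measure welfare in willingness to pay. Throughout, $\gamma>0$ and
\[
r=1+\frac1\gamma,\qquad s=\frac1{\sqrt r}=\sqrt{\frac{\gamma}{1+\gamma}},\qquad
\rho=\frac{1-1/r}{\ln r}=\frac1{(1+\gamma)\ln(1+1/\gamma)} .
\]
Rounding click rates down to powers of $r$ and applying the safeguard of~\cite{wcn} keeps a $1/r$ fraction of optimal welfare. Our answers are $\rho$ and $s$, the logarithmic and geometric means of $1/r$ and $1$.

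\paragraph{Randomized Auctions}
Suppose the auction may toss coins and must be robust for each outcome. Then the optimal guarantee is exactly $\rho$, for every $\gamma$. Shifting the rounding grid at random attains it (Theorem~\ref{thm:random}). The main point is the converse: no robust auction does better on all slot pages, however it rotates or reassigns ads, and even if it knows an i.i.d.\ prior (Theorem~\ref{thm:tight}). The average price per click of the optimal auction moves from the Vickrey--Clarke--Groves (VCG) price to the GSP price as $\gamma$ grows.

\paragraph{Deterministic Auctions}
Suppose instead that click probabilities and prices must be functions of the bids. Then no guarantee above $s$ is possible, even for slots (Theorem~\ref{thm:barrier}). As $\gamma\to0$ we have $\rho\sim1/\ln(1/\gamma)$ but $s\sim\sqrt\gamma$, so coins matter a great deal. The square root is the right answer. For slots, a simple auction guarantees $s/(2-s)$ for every $\gamma$ (Theorem~\ref{thm:alt}), and the optimum is $(1-o(1))s$ as $\gamma\to0$ (Theorem~\ref{thm:sharp}). In general environments $s/24$ is achievable, and one can approach $\rho$ if a guarantee is needed only when every bidder is small (Theorem~\ref{thm:general}). Theorems~\ref{thm:general} and~\ref{thm:sharp} are existence results and do not give efficient algorithms.

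\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$\gamma$ & 0.01 & 0.1 & 0.5 & 1 & 2\\ \hline
Fixed rounding, $1/r$ & 0.01 & 0.09 & 0.33 & 0.50 & 0.67\\
Explicit deterministic slot auction, $s/(2-s)$ & 0.05 & 0.18 & 0.41 & 0.55 & 0.69\\
Deterministic upper bound, $s$ & 0.10 & 0.30 & 0.58 & 0.71 & 0.82\\
Randomized optimum, $\rho$ & 0.21 & 0.38 & 0.61 & 0.72 & 0.82
\end{tabular}
\caption{Worst-case fractions of optimal welfare, to two decimal places.}
\end{table}

\subsection{Related Work}

The closest work is the robustness theorem of~\cite[Theorem~2]{wcn}, whose argument we reuse in Lemma~\ref{lem:ladder}. It is a sufficient condition on a given environment and says nothing about welfare when the condition fails. Cavallo et al.~\cite{rich} observe that GSP can charge a great deal for a tiny gain in clicks. They keep the allocation and change the price to suit one chosen preference model. Lv et al.~\cite{expost} characterize truthful auctions for profit maximizers with public ROI constraints. The jump size in our Lemma~\ref{lem:jump} can be read off the payment formulas of these two papers. Zhuang et al.~\cite{zhuang} extend the characterization to private ROI constraints and study revenue.

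Lv et al.~\cite{mixed} design a slot auction for a mixture of value maximizers and ordinary quasilinear bidders. It asks each bidder which kind she is and obtains half of the optimal welfare. That setting is incomparable with ours, since it needs no ROI margin but does need the extra report. Remark~\ref{rem:zero} shows that the extra report cannot be dropped.

Several of our tools are borrowed. Randomly shifted geometric rounding is standard, and its expected yield $(1-1/r)/\ln r$ appears in the consensus auctions of Goldberg and Hartline~\cite{gh}. Using the other bids in place of coins is the hat-guessing idea of Aggarwal et al.~\cite{derand}, developed further by Ben-Zwi et al.~\cite{bnw}; both papers concern revenue from quasilinear bidders. The parity rule in Theorem~\ref{thm:alt} solves a folklore puzzle~\cite{lorch}, and Lemma~\ref{lem:bf} is a multicolor form of the Beck--Fiala theorem~\cite{bf,ds}.

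\section{Model and Preliminaries}

There are $n$ bidders. An \emph{environment} is a compact set $X\subseteq[0,1]^n$ of feasible vectors of click probabilities. Ads can be throttled, so $X$ is downward closed. We write $\bar x_i=\max_{x\in X}x_i$ and assume $\bar x_i>0$.

A bidder has a value $v>0$ per click and an ROI constraint $\gamma'\ge\gamma$. Her \emph{willingness to pay} is $w=v/(1+\gamma')$. An \emph{offer} $(x,p)$ consists of a click probability and a price per click $p\ge0$, with $p=0$ if $x=0$. It is \emph{affordable} if $p\le w$.

\begin{definition}[after \cite{wcn}]
A bidder is \emph{super-quasilinear} if she strictly prefers every affordable offer to every unaffordable one and, among affordable offers,
\[
x\ge x'\ \text{ and }\ (v-p)x\ge(v-p')x'\quad\Longrightarrow\quad(x,p)\succeq(x',p').
\]
\end{definition}

A \emph{profit maximizer} ranks affordable offers by $(v-p)x$. A \emph{value maximizer} ranks them by $x$ and breaks ties toward the lower price. Our impossibility results use only these two preferences.

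\paragraph{Auctions and Robustness}
A \emph{deterministic auction} maps bids $b\in(0,\infty)^n$ to an allocation $x(b)\in X$ and prices $p_i(b)\le b_i$. As in~\cite{wcn}, we ignore a null set of types in order to allow for ties.

\begin{definition}
A deterministic auction is \emph{$\gamma$-robust} if, for all $i$ and $b_{-i}$ and almost every $w$, the bid $w$ is optimal for every super-quasilinear bidder with willingness to pay $w$ and ROI constraint at least $\gamma$. A \emph{randomized} $\gamma$-robust auction is a distribution over deterministic ones.
\end{definition}

Allocations are assumed jointly measurable in bids and coins. Let $W(w)=\max_{x\in X}\sum_iw_ix_i$. An auction \emph{guarantees} $c$ if $\E\sum_iw_ix_i(w)\ge cW(w)$ for every profile $w$. An allocation rule is \emph{monotone} if each $x_i$ is nondecreasing in $b_i$. The efficient rule $x^*$, which maximizes $\sum_ib_ix_i$ with lexicographic tie-breaking, is monotone.

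\paragraph{Slot Auctions}
A \emph{slot environment} has click rates $1=\alpha_1\ge\dots\ge\alpha_n\ge0$, and $X$ consists of all vectors dominated by a convex combination of permutations of $\alpha$. Setting $\alpha_1=1$ is a normalization, and separable ad effects can be absorbed into the bids. The rule $x^*$ sorts by bid and breaks ties by index.

\begin{remark}
A deterministic auction may throttle and rotate ads, because that randomness is already part of the click probability. When $X$ is convex, a randomized auction that bidders judge only by expected clicks and expected spending is therefore deterministic in our sense. We do not treat the hybrid notion in which profit is averaged over the coins while the ROI constraint is enforced for each outcome.
\end{remark}

\section{GSP Can Be Made Robust}

\subsection{Ladders}

\begin{example}
Let $\gamma=1$, and let two slots have click rates $1$ and $0.9$. A profit maximizer with $v=20$, so $w=10$, faces bids of $9$ and $1$. Under GSP she earns $11$ by bidding $w$ and $17.1$ by dropping to the second slot. If the second slot is throttled to $0.5$, dropping earns only $9.5$.
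\end{example}

The \emph{ladder} with \emph{top} $z\in(0,1]$ has rungs $z,z/r,z/r^2,\dots$. For $\xi\in(0,1]$, let $\lfloor\xi\rfloor_z$ be the highest rung that is at most $\xi$, and let $\lfloor0\rfloor_z=0$. We call $g(\xi,z)=\lfloor\xi\rfloor_z/\xi$ the \emph{yield}. If $z\ge1/r$, every yield is at least $1/r$.

\begin{definition}
A \emph{ladder auction} is given by a monotone rule $x$ and, for each bidder $i$, a top $z_i$ that may depend on $b_{-i}$ but not on $b_i$. It allocates
\[
y_i(b)=\bar x_i\,\big\lfloor x_i(b)/\bar x_i\big\rfloor_{z_i}
\]
and charges the GSP price $p_i(b)=\inf\{t:y_i(t,b_{-i})=y_i(b)\}$.
\end{definition}

\begin{lemma}[after \cite{wcn}]\label{lem:ladder}
Every ladder auction is $\gamma$-robust.
\end{lemma}
\begin{proof}
The allocation is feasible because $y\le x$. Fix $i$ and $b_{-i}$ and drop them from the notation. The curve $y$ is nondecreasing, so it is continuous at all but countably many points. Let $w$ be a point of continuity. The offer at $w$ is affordable. Consider another bid $b$.

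If $y(b)>y(w)$, then $y(w')<y(b)$ for some $w'>w$. So $p(b)>w$, and the offer is unaffordable. If $y(b)=y(w)$, the offer is unchanged. If $y(b)<y(w)$, then $y(b)\le y(w)/r$. Since $v-w\ge v/r$,
\[
(v-p(w))\,y(w)\ge v\,y(w)/r\ge(v-p(b))\,y(b),
\]
and a super-quasilinear bidder weakly prefers to bid $w$.
\end{proof}

\subsection{A Random Ladder}

\begin{theorem}\label{thm:random}
Let $x$ be a monotone rule in any environment. Draw $U$ uniformly from $[0,1)$ and run the ladder auction in which every top is $r^{-U}$. This auction is $\gamma$-robust, and $\E\,y_i(b)=\rho\,x_i(b)$ for all $i$ and $b$. In particular, with $x=x^*$ it guarantees $\rho$.

Moreover, let $t(y)=\inf\{u:x_i(u,b_{-i})\ge y\}$. If $x_i=x_i(b)>0$, then bidder $i$'s expected payment divided by her expected clicks is the average of $t$ over $[x_i/r,\,x_i]$.
\end{theorem}
\begin{proof}
Robustness is Lemma~\ref{lem:ladder}. If $\xi=r^{-d}$ with $d\ge0$, then $g(\xi,r^{-U})=r^{-V}$, where $V$ is the fractional part of $U-d$. Since $V$ is uniform, the expected yield is $\int_0^1r^{-u}\,du=\rho$. A bidder who receives $y$ pays $t(y)$ per click, so her expected payment is
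\[
\int_0^1x_ir^{-u}\,t(x_ir^{-u})\,du=\frac1{\ln r}\int_{x_i/r}^{x_i}t(y)\,dy .
\]
Divide by $\rho x_i=(x_i-x_i/r)/\ln r$.
\end{proof}

For $x=x^*$, the VCG price per click is the average of $t$ over $[0,x_i]$, and the GSP price is $t(x_i)$. As $t$ is nondecreasing, the price in Theorem~\ref{thm:random} lies between them. It tends to the first as $\gamma\to0$ and to the second as $\gamma\to\infty$.

For slots the auction is easy to run. Before the bids arrive, throttle each slot down to the random ladder. Then run GSP, treating slots on the same rung as identical.

\subsection{No Robust Auction Does Better}

Ladders look wasteful. They discard clicks that rotation could pass to other bidders, and robustness does not always require large steps: a small step is harmless if the price barely rises with it. We show that neither observation helps in the worst case. The reason is that a robust allocation curve cannot rise slowly over a wide range of bids.

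Fix a deterministic $\gamma$-robust auction, a bidder $i$ and bids $b_{-i}$. Write $(x(w),p(w))$ for her offer at bid $w$, and let $G$ be the full-measure set of $w$ in the definition of robustness.

\begin{lemma}\label{lem:jump}
The curve $x$ is nondecreasing on $G$. Let $1<R<r$ and $K_R=1/(\gamma(r-R))$. If $w_0<w_1<w_2$ lie in $G$, with $w_1\ge K_Rw_0$ and $x(w_1)<x(w_2)$, then $x(w_2)\ge R\,x(w_0)$.
\end{lemma}
\begin{proof}
Let $u<w$ lie in $G$. A value maximizer willing to pay $w$ can afford the offer at $u$, so $x(u)\le x(w)$. If $x(u)<x(w)$, then $p(w)>u$, or else a value maximizer willing to pay $u$ would bid $w$.

Let $t=\inf\{w\in G:x(w)>x(w_1)\}$, so that $w_1\le t\le w_2$. Take any $w\le w_2$ in this set. Every $u\in G$ below $t$ has $x(u)<x(w)$, and $G$ is dense, so $p(w)\ge t$. A profit maximizer with value $(1+\gamma)w$ and ROI constraint $\gamma$ can afford the offer at $w_0$ and does not gain by taking it. Hence
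\[
x(w_2)\big((1+\gamma)w-t\big)\ \ge\ x(w)\big((1+\gamma)w-p(w)\big)\ \ge\ x(w_0)\big((1+\gamma)w-w_0\big).
\]
Let $w$ tend to $t$, divide by $t$, and use $t\ge w_1$ to get
\begin{equation}\label{eq:jump}
\gamma\,x(w_2)\ge(1+\gamma-w_0/w_1)\,x(w_0).
\end{equation}
Finally, $1+\gamma-1/K_R=\gamma R$.
\end{proof}

\begin{theorem}\label{thm:tight}
For all $\gamma,\eps>0$ there are a slot environment and an i.i.d.\ distribution of the $w_i$ under which every randomized $\gamma$-robust auction has expected welfare at most $(\rho+\eps)\,\E\,W(w)$.
\end{theorem}
\begin{proof}
\emph{The market.} Fix $R\in(1,r)$ and an integer $T\ge2$. Put $q=R^{1/T}$, and let $a_j=q^{j-T}$ for all integers $j$. Choose $k>1$ so that $K=q^{k-1}\ge\max(K_R,T)$. Each bidder draws a tier $j\in\{1,\dots,T\}$ with probability $\pi_j=Ca_j^{-k}$, where $C$ normalizes. She independently draws $u$ uniformly from $[1,q]$ and is willing to pay $ua_j^{k-1}$. For each tier $j$, the page has $\lfloor n\pi_j\rfloor$ slots of click rate $a_j$.

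Seat bidders in the slots of their own tiers as far as possible. The law of large numbers gives
\begin{equation}\label{eq:opt}
\E\,W(w)\ge(1-o(1))\,n\sum_j\pi_ja_j^k=(1-o(1))\,nCT\qquad(n\to\infty).
\end{equation}
By convexity, every feasible allocation satisfies
\begin{equation}\label{eq:supply}
\sum_ix_i^k\le\sum_l\alpha_l^k\le nCT .
\end{equation}

\emph{One bidder.} Fix the coins, a bidder $i$, the other bids and her draw $u$. Let $X_j$ be the allocation she would receive in tier $j$. For almost every $u$, all $T$ of her possible bids lie in $G$. Consecutive ones differ by the factor $K$, so Lemma~\ref{lem:jump} gives $X_1\le\dots\le X_T$ and
\begin{equation}\label{eq:step}
X_j>X_{j-1}\ \Longrightarrow\ X_{j-2}\le X_j/R\qquad(3\le j\le T).
\end{equation}
Call tier $j$ \emph{modest} if $X_j\le a_{j+1}$, and let $S=\sum_{l=0}^{T-1}q^{-l}$. We claim that
\begin{equation}\label{eq:window}
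\sum_{j\text{ modest}}\frac{X_j}{a_{j+1}}\le1+S .
\end{equation}
We may assume that some modest tier has $X_j>0$. Let $J$ be the last modest tier, let $y=X_J$, and let $h$ be the first tier with $X_h=y$. There are three kinds of modest tier.
\begin{itemize}
\item If $j\ge h$, the term equals $y/a_{j+1}\le1$.
\item If $j\le h-2$, then by \eqref{eq:step} the term is at most $y/(Ra_{j+1})=y/a_{j+1+T}$. This is at most $1$, because $y\le a_{J+1}$.
\item If $j=h-1$, the term is at most $1$.
\end{itemize}
The first two kinds give at most $T$ numbers of the form $y/a_m\le1$. Their subscripts $m$ are distinct, since $m\le T+1$ for the first kind and $m\ge T+2$ for the second. So they sum to at most $S$, which proves \eqref{eq:window}.

If $j$ is not modest, then $X_j/a_j>q$, and so $X_j/a_j\le(X_j/a_j)^k/K$. Together with \eqref{eq:window}, this gives
\begin{equation}\label{eq:one}
\sum_j\frac{X_j}{a_j}\le q(1+S)+\frac1K\sum_j\Big(\frac{X_j}{a_j}\Big)^k .
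\end{equation}

\emph{All bidders.} Bidder $i$'s tier is independent of $(X_1,\dots,X_T)$. Therefore
\[
\E[w_ix_i]\le qC\sum_j\E[X_j/a_j]\qquad\text{and}\qquad\E[x_i^k]=C\sum_j\E[(X_j/a_j)^k].
\]
Apply \eqref{eq:one}, sum over $i$, and use \eqref{eq:supply} and $K\ge T$:
\[
\E\sum_iw_ix_i\le nCq^2(1+S)+\frac qK\,nCT\le nCT\cdot\frac{q^2(2+S)}T .
\]
As $T\to\infty$, the last fraction tends to $\int_0^1R^{-u}\,du$, which tends to $\rho$ as $R\to r$. Choose $R$, then $T$, then $k$, then $n$, and compare with \eqref{eq:opt}.
\end{proof}

\begin{remark}\label{rem:zero}
Suppose a one-bid auction is truthful for value maximizers and for quasilinear bidders with $v=w$. Then \eqref{eq:jump} holds with $\gamma=0$ and forces $x(w_0)=0$, so the proof above works for every $R>1$. No distribution over such auctions has a positive guarantee that is independent of the page.
\end{remark}

\section{GSP Without Coins}

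\subsection{A Square-Root Barrier}

A deterministic auction must offer every bidder a high top rung, in case she turns out to dominate the market. This limits where it can put the next rung.

\begin{theorem}\label{thm:barrier}
For every $\gamma>0$ and $c>s$, there is a slot environment in which no deterministic $\gamma$-robust auction guarantees $c$.
\end{theorem}
\begin{proof}
We may assume $c\le1$. Since $c^2r>1$, we can choose $a\in(0,c)$ and $R\in(1,r)$ with $acR>1$. Let $K=K_R$, which exceeds $1$. Take $n$ bidders and $\alpha=(1,a,\dots,a)$, and suppose that an auction guarantees $c$. Each bidder draws $u_i$ uniformly from $[1,2]$. Independently, she is \emph{high} with probability $\pi=n^{-1/2}$. She is willing to pay $Ku_i$ if she is high and $u_i$ otherwise.

Let $E_i$ be the event that $x_i(Ku_i,w_{-i})\ge c$. It is independent of whether $i$ is high. Any $N$ bidders together receive at most $1+Na$, so at most $1/(c-a)$ bidders receive $c$ or more. Hence $\pi\sum_i\Pr[E_i]\le1/(c-a)$.

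For fixed $w_{-i}$, the guarantee forces $\liminf_{t\to\infty}x_i(t,w_{-i})\ge c$. So if $E_i$ fails, the curve of bidder $i$ rises somewhere above $Ku_i$. For almost every such $u_i$, Lemma~\ref{lem:jump} then gives $x_i(u_i,w_{-i})\le1/R$. The expected welfare is therefore at most
\[
\sum_i\Big(\frac{\E u_i}R+2\Pr[E_i]+2K\pi\Big)=\frac{3n}{2R}+O(\sqrt n).
\]
On the other hand, $\E\,W\ge3na/2$. For large $n$ this contradicts $ca>1/R$.
\end{proof}

\subsection{Alternating Ladders}

To approach the barrier, we give different bidders different ladders. The difficulty is that a bidder's ladder cannot depend on her own bid. For slots, two ladders can nevertheless be made to alternate down the page.

\begin{theorem}\label{thm:alt}
For every $\gamma>0$, every slot environment has an explicit deterministic $\gamma$-robust auction that guarantees $s/(2-s)$.
\end{theorem}
\begin{proof}
Rank the bidders as $x^*$ does. An \emph{inversion} is a pair of bidders whose order by rank differs from their order by index. Let $I$ be the number of inversions, and let $I_{-i}$ be the number that do not involve $i$. Run the ladder auction on $x^*$ with $z_i=1$ if $I_{-i}+i$ is even and $z_i=s$ otherwise. This top depends only on $b_{-i}$.

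The bidders who form an inversion with $i$ are the symmetric difference of those with a smaller index and those ranked above $i$. Hence $I-I_{-i}\equiv i+\mathrm{rank}(i)\pmod2$, that is, $I_{-i}+i\equiv I+\mathrm{rank}(i)$. So the tops alternate along the ranking.

Now relabel the bidders by rank. We have $y_1\ge s\alpha_1$, and $y_j\ge s^2\alpha_j$ for all $j$. We claim that
\[
y_j+(1-s)y_{j-1}\ge s\alpha_j\qquad(j\ge2).
\]
We may assume $\alpha_j>0$. Then $y_j$ and $y_{j-1}$ are powers of $s$ whose exponents have opposite parity. If $y_{j-1}\ge y_j/s$, the left side is at least $y_j/s\ge s\alpha_j$. Otherwise $y_j\ge y_{j-1}/s\ge s\alpha_{j-1}\ge s\alpha_j$. This proves the claim. Multiplying by $w_j$, using $w_j\le w_{j-1}$ and summing gives $(2-s)\sum_jw_jy_j\ge s\sum_jw_j\alpha_j$.
\end{proof}

\subsection{Beyond Slots}

A general environment has no ranking to alternate along, so we choose the ladders by discrepancy theory. We include the usual Beck--Fiala argument~\cite{bf,ds} in the form we need.

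\begin{lemma}\label{lem:bf}
Let $(a_{e\ell})$ be a nonnegative matrix with countably many rows $e$ and columns $\ell$. Suppose that each row has finitely many nonzero entries and that each column sums to at most $\tau$, where $\tau>0$. Let $\mu$ be a distribution on a finite set $Z$, and let $f_{e\ell}:Z\to[0,1]$. Then there are $z_\ell\in Z$ such that
\[
\Big|\sum_\ell a_{e\ell}\big(f_{e\ell}(z_\ell)-\E_\mu f_{e\ell}\big)\Big|\le\tau\qquad\text{for every row }e.
\]
\end{lemma}
\begin{proof}
A product of finite sets is compact, so we may assume that the matrix is finite. Maintain a distribution $\mu_\ell$ for each column, initially $\mu$, and let $d_\ell$ be the size of its support minus one. The \emph{value} of row $e$ is $\sum_\ell a_{e\ell}\E_{\mu_\ell}f_{e\ell}$. Call the row \emph{active} if $\sum_\ell a_{e\ell}d_\ell>\tau$.

While $\sum_\ell d_\ell>0$, the bound on column sums shows that fewer than $\sum_\ell d_\ell$ rows are active. So some nonzero perturbation of the distributions, within their supports, preserves the values of all active rows. Follow it until a probability reaches zero, and repeat until every $\mu_\ell$ is a point mass. When a row is first inactive, it still has its initial value, and its undecided columns have total weight at most $\tau$. Its value therefore changes by at most $\tau$.
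\end{proof}

Fix $\eps\in(0,1]$. In the rest of this section, bids are rounded down to integer powers of $1+\eps$ before $x^*$ is applied and the tops are chosen. The resulting rule is still monotone. A welfare fraction $c$ at the rounded profile gives at least $c/(1+\eps)$ at the true profile.

A \emph{line} is a pair $(i,b_{-i})$ with $b_{-i}$ on this grid. Its \emph{points} are the grid profiles $(b_i,b_{-i})$. Our task is to choose one top for each line. At a grid profile $b$, put
\[
\xi_i=x_i^*(b)/\bar x_i,\qquad\sigma_i=b_ix_i^*(b)/W(b).
\]
We call $\sigma_i$ the \emph{share} of bidder $i$. The shares sum to $1$, and the ladder auction obtains the fraction $\sum_i\sigma_i\,g(\xi_i,z_i)$ of $W(b)$. Bidders of share zero are ignored in such sums. Given $\delta\in(0,1/2)$, call a bidder \emph{light} if $\sigma_i\le\delta$ and \emph{heavy} otherwise.

Each line has infinitely many points, so it is not obvious that Lemma~\ref{lem:bf} applies. The next lemma shows that efficiency bounds the column sums.

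\begin{lemma}\label{lem:share}
We always have $\sigma_i\le\xi_i$. On any line $(i,b_{-i})$, the shares of $i$ at the points where she is light sum to at most $\tau$, and at most $D$ points have $\delta<\sigma_i<1-\delta$, where
\[
\tau=\frac{\delta}{1-\delta}\cdot\frac{1+\eps}{\eps},\qquad D=1+\frac{2\ln(1/\delta)}{\ln(1+\eps)} .
\]
\end{lemma}
\begin{proof}
The first claim holds because $W(b)\ge b_i\bar x_i$. Let $V=\sum_{j\ne i}b_jx_j^*$. Suppose that raising $b_i$ changes $(x_i^*,V)$ from $(x,V)$ to $(x',V')$. Then $x'\ge x$, and optimality at the lower bid gives $V-V'\ge b_i(x'-x)\ge0$. So the odds $\sigma_i/(1-\sigma_i)=b_ix_i^*/V$ grow by a factor of at least $1+\eps$ at each step along the line.

At a light point the share is at most the odds, which are at most $\delta/(1-\delta)$. Summing a geometric series gives $\tau$. When $\delta<\sigma_i<1-\delta$, the odds lie between $\delta$ and $1/\delta$, which gives $D$.
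\end{proof}

Call a profile $w$ \emph{$\eta$-small} if $w_i\bar x_i\le\eta W(w)$ for every $i$.

\begin{theorem}\label{thm:general}
For every environment and every $\gamma>0$:
\begin{enumerate}
\item[(a)] some deterministic $\gamma$-robust auction guarantees $s/24$;
\item[(b)] for each $\eta>0$, some deterministic $\gamma$-robust auction obtains at least $(\rho-6\sqrt\eta)\,W(w)$ at every $\eta$-small profile $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:bf} with a row for each grid profile $b$ and a column for each line. Row $b$ puts weight $\sigma_i$ on the line $(i,b_{-i})$ of each light bidder $i$. By Lemma~\ref{lem:share}, columns sum to at most $\tau$.

(a) If $s\ge1/3$, the ladder with top $1$ applied to $x^*$, without rounding bids, already guarantees $s^2\ge s/3$. Otherwise take $\eps=1$ and $\delta=1/9$, so that $\tau=1/4$. Let $\mu$ be uniform on the two tops $1/9$ and $s/3$. Together their rungs are
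\[
1/9,\quad s/3,\quad s^2/9,\quad s^3/3,\ \dots,
\]
and each is at least $s/3$ times the one before. So for every $\xi$, at least one of the two tops has yield at least $s/3$. If $\xi\ge1/9$ then both do, and by Lemma~\ref{lem:share} this covers all heavy bidders.

Let $f$ indicate that the bidder's yield is at least $s/3$. If the light bidders have total share $L$, then under the tops from Lemma~\ref{lem:bf} the bidders with such a yield have total share at least $(1-L)+L/2-1/4\ge1/4$. This gives $s/12$ on the grid and $s/24$ overall.

(b) We may assume $\eta\le1/36$. Take $\eps=\sqrt\eta$ and $\delta=2\eta$, so that $\tau\le4\sqrt\eta$. When an $\eta$-small profile is rounded, every share is at most $(1+\eps)\eta$, so every bidder is light. Let $N=\lceil1/\sqrt\eta\rceil$, let $\mu$ be uniform on $\{r^{-j/N}:0\le j<N\}$, and let $f$ be the yield. For any $\xi$, the $N$ yields are $r^{-\phi-j/N}$ with $0\le j<N$, for some $\phi\in[0,1/N)$. Their mean is at least $\frac1N\sum_{j=1}^Nr^{-j/N}\ge\rho-1/N$. The auction thus obtains a fraction at least $\rho-1/N-\tau$ on the grid, and rounding the bids costs at most a further $\eps$.
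\end{proof}

In the market of Theorem~\ref{thm:tight}, every $w_i$ is at most $q$ and $W(w)\ge(n-T)a_1^k$. All its profiles are therefore $\eta$-small once $n$ is large, and the constant $\rho$ in part (b) is optimal.

\subsection{Reaching the Barrier}

Theorem~\ref{thm:alt} loses a factor of nearly two because half of the bidders may be on the wrong ladder. For small $\gamma$ it is better to put almost all lines on one ladder and keep a few others as insurance.

\begin{theorem}\label{thm:sharp}
For every $\eps\in(0,1/3)$ there is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, every slot environment has a deterministic $\gamma$-robust auction that guarantees $(1-3\eps)s$. Hence the optimal deterministic guarantee over slot environments is $(1+o(1))\sqrt\gamma$ as $\gamma\to0$.
\end{theorem}
\begin{proof}
\emph{Parameters.} Let $\tau$ and $D$ be as in Lemma~\ref{lem:share}, and put $\theta=\sqrt\delta$ and $\tau'=(D+1)\tau$. For fixed $\eps$ we have $D=O(\log(1/\delta))$ and $\tau'=O(\delta\log(1/\delta))$. So we can choose $\delta$ with
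\[
(D+2)\theta+2\tau'\le\eps\qquad\text{and}\qquad\theta\eps-\tau'\ge\delta .
\]
Choose $\gamma_0$ so that $\sqrt s\le\delta$ whenever $\gamma\le\gamma_0$. Then a share $\delta$ served at yield $\sqrt s$ is by itself worth $\delta\sqrt s\ge s$.

Let $\mu$ give the tops $1$, $\sqrt s$ and $s$ the probabilities $1-2\theta$, $\theta$ and $\theta$. Call a bidder \emph{plain} if $g(\xi_i,1)\ge s$. If she is not plain, then $\xi_i=s^{2m}\xi'$ for an integer $m\ge0$ and some $\xi'\in(s,1)$. In that case one of the tops $\sqrt s$ and $s$ gives her a yield of at least $\sqrt s$.

\emph{The tops.} In a slot environment shares do not increase down the ranking, so the heavy bidders hold the first ranks. Say that line $\ell'$ \emph{precedes} line $\ell$ if, at some grid profile, they are the lines of two heavy bidders of consecutive ranks, with $\ell'$ ranked higher. At that profile both shares lie in $(\delta,1-\delta)$. By Lemma~\ref{lem:share}, each line precedes at most $D$ lines and is preceded by at most $D$ lines.

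Apply Lemma~\ref{lem:bf} with a column for each line and three rows for each grid profile $b$.
\begin{enumerate}
\item The line of each light, plain bidder has weight $\sigma_i$, and $f$ indicates the top $1$.
\item The line of each light bidder who is not plain has weight $\sigma_i$, and $f$ indicates a yield of at least $\sqrt s$.
\item Each line $\ell'$ has as its weight the total share of the light bidders at $b$ whose lines it precedes, and $f$ indicates the top $s$.
\end{enumerate}
A column has total weight at most $\tau$ in rows of the first two kinds and at most $D\tau$ in rows of the third. So every row has error at most $\tau'$. A row of the third kind has total weight at most $D$, so its mean under $\mu$ is at most $D\theta$.

Now make one \emph{repair}: every line that has top $1$ and is preceded by a line with top $s$ receives the top $\sqrt s$ instead. This does not change the set of lines with top $s$.

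\emph{Heavy bidders.} Fix a grid profile. Each heavy bidder has $\xi_i>\delta\ge\sqrt s$. Suppose that some heavy bidder has top $\sqrt s$, or that the first-ranked bidder is heavy and has top $1$. Then that bidder's yield is at least $\sqrt s$, and we are done. Otherwise every heavy bidder has top $s$, by induction on rank: the first one does, and after the repair a heavy bidder directly below one with top $s$ cannot have top $1$. Every heavy bidder then has yield $s/\xi_i\ge s$.

\emph{Light bidders.} Let $P$ and $Q$ be the total shares of the light bidders who are and are not plain. Suppose $Q\ge\eps$. By the second row, a share of at least $\theta\eps-\tau'\ge\delta$ has yield at least $\sqrt s$. These bidders do not have top $1$, so the repair does not affect them, and we are done.

Suppose $Q<\eps$. By the first and third rows, the light, plain bidders who have top $1$ after the repair have total share at least
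\[
(1-2\theta)P-\tau'-(D\theta+\tau')\ge P-\eps .
\]
Their yields are at least $s$. Together with the heavy bidders they have share at least $1-Q-\eps\ge1-2\eps$. The auction therefore guarantees $(1-2\eps)s/(1+\eps)\ge(1-3\eps)s$.

The last statement of the theorem follows from Theorem~\ref{thm:barrier} and $s\sim\sqrt\gamma$.
\end{proof}

\section{Conclusion}

A platform that can throttle ads, and whose advertisers require an ROI of at least $\gamma$, need not decide whether they maximize value or profit. It can keep a single bid and GSP prices, round its click rates at random, and retain a $\rho$ fraction of welfare. That is 72\% at an ROI of one, and no robust auction has a better worst case.

Two questions remain open. For slots and a fixed $\gamma$, we have located the deterministic optimum only between $s/(2-s)$ and $s$. Our hard markets also use very many slots and widely spread bids, whereas real pages are short. How much does robustness cost on a page with only four or five ads?

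\begin{thebibliography}{99}

\bibitem{derand} G.~Aggarwal, A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica and M.~Sudan. Derandomization of auctions. In \emph{STOC}, 2005.

\bibitem{ampp} G.~Aggarwal, S.~Muthukrishnan, D.~P\'al and M.~P\'al. General auction mechanism for search advertising. In \emph{WWW}, 2009.

\bibitem{bf} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.

\bibitem{bnw} O.~Ben-Zwi, I.~Newman and G.~Wolfovitz. Hats, auctions and derandomization. \emph{Random Structures \& Algorithms}, 46(3), 2015.

\bibitem{rich} R.~Cavallo, P.~Krishnamurthy, M.~Sviridenko and C.~A. Wilkens. Sponsored search auctions with rich ads. In \emph{WWW}, 2017. arXiv:1701.05948.

\bibitem{ds} B.~Doerr and A.~Srivastav. Multicolour discrepancies. \emph{Combinatorics, Probability and Computing}, 12(4), 2003.

\bibitem{eos} B.~Edelman, M.~Ostrovsky and M.~Schwarz. Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords. \emph{American Economic Review}, 97(1):242--259, 2007.

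\bibitem{gh} A.~V. Goldberg and J.~D. Hartline. Competitiveness via consensus. In \emph{SODA}, 2003.

\bibitem{lorch} J.~Lorch. Alternating T-shirt colors (a puzzle communicated by R.~Leino and V.~Shcherbina). \url{https://jaylorch.net/brainteasers/AlternatingTshirtColors/}.

\bibitem{expost} H.~Lv, X.~Bei, Z.~Zheng and F.~Wu. Auction design for bidders with ex post ROI constraints. In \emph{WINE}, 2023. arXiv:2310.02064.

\bibitem{mixed} H.~Lv, Z.~Zhang, Z.~Zheng, J.~Liu, C.~Yu, L.~Liu, L.~Cui and F.~Wu. Utility maximizer or value maximizer: Mechanism design for mixed bidders in online advertising. In \emph{AAAI}, 2023. arXiv:2211.16251.

\bibitem{varian} H.~R. Varian. Position auctions. \emph{International Journal of Industrial Organization}, 25:1163--1178, 2007.

\bibitem{wcn} C.~A. Wilkens, R.~Cavallo and R.~Niazadeh. GSP --- The Cinderella of mechanism design. In \emph{WWW}, 2017. arXiv:1701.05946.

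\bibitem{zhuang} Z.~Zhuang, Q.~Yu, Y.~Wang, K.~Wang and Z.~Wang. Auction design with ROI-constrained bidders: Truthfulness and revenue maximization. arXiv:2609.16522, 2026.

\end{thebibliography}

\end{document}
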